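\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bin}{\mathrm{bin}}

\begin{document}

\title{A Short Proof that the State-Size Hierarchy is Infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calude, Salomaa and Roblot proved that, under their standard encoding of
finite transducers, minimal descriptions of strings need unboundedly many
states. We give a two-paragraph proof with no case analysis and no computation
of a code length. It applies to every encoding in which the code of a
transducer is at least as long as each of its transition outputs. By separate
arguments we show that the hierarchy for the standard encoding is strict at
every level, and that for some polynomial-time encoding it collapses to the
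first level.

\noindent Keywords: finite transducers, finite-state complexity, minimal
descriptions, state-size hierarchy
\end{abstract}

\section{Introduction}

In algorithmic information theory~\cite{Ca} a single universal machine
describes all strings optimally, up to an additive constant, but the resulting
complexity cannot be computed. Weaker devices lead to computable measures, such
as the size of a smallest grammar~\cite{Ch} and automatic complexity~\cite{SW}.
{\em Finite-state complexity\/} describes a string by a finite transducer and
an input on which the transducer prints the string. The cost is the length of
the code of the transducer plus the length of the input.

Classifying strings by the number of states needed in a cheapest description
gives the {\em state-size hierarchy}. The main theorem of Calude, Salomaa and
Roblot~\cite[Theorem~4.1]{CSR} says that the hierarchy is infinite for their
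standard encoding. Their proof takes a string made of $2n+1$ periodic blocks,
divides the transitions of an $n$-state transducer into three classes, and adds
up the contributions of the classes to a suitably selected block. The resulting
lower bound is quadratic in a parameter. It is then compared with the code
length of a transducer whose outputs grow with that parameter. This is the only
proof known to us.\footnote{The theorem also appears in the journal
papers~\cite{CSR2,CSR3}, whose texts we have not been able to consult. Our
comparisons, and the status of the questions mentioned below, refer
to~\cite{CSR}.}

Our main contribution is a simpler proof, given in Section~\ref{main}. We keep
from~\cite{CSR} the use of $2n+1$ periodic blocks against $2n$ transitions, and
make two changes. First, we fix the transducer in advance and run it on an
input whose length is a multiple of the length of its own code. That length
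then never has to be estimated. Second, we show directly that a minimal
description has, for each $i=1,\ldots,2n+1$, an output whose longest run of
zeros has length exactly~$i$. This replaces the classification of transitions
and the summation. The proof needs only that no transition output is longer
than the code of its transducer.

Two ingredients have precedents. Counting the substrings that are cut by the
boundaries of a factorization is a standard way to obtain lower bounds for
grammars~\cite{Ch}. A transducer that prints a fixed long word for each input
bit was used by Doty and Moser~\cite[Theorem~3.10]{DM}, in a setting where the
code length, rather than the number of states, is bounded.

The later sections are not needed for the main proof. In Section~\ref{levels}
a longer argument shows that, for the standard encoding, every level is strict,
as conjectured in~\cite[Conjecture~4.2]{CSR}. In Section~\ref{general} we give
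an encoding for which the hierarchy collapses. This answers
\cite[Open problem~3]{CSR} and shows that our assumption on the encoding cannot
simply be dropped.

\section{Preliminaries}

The definitions in this section and the next follow~\cite{CSR}. Strings are
binary, $\varepsilon$ is the empty string, and $\subset$ denotes proper
inclusion.

A {\em transducer\/} $T$ has states $1,\ldots,s$, start state $1$, and a
transition function
\[
\Delta:\{1,\ldots,s\}\times\{0,1\}\to\{1,\ldots,s\}\times\{0,1\}^*.
\]
Thus it has $2s$ transitions, each with a target state and an output. The
string $T(p)$ is the concatenation of the outputs of the $|p|$ transitions
taken on input $p$.

An {\em encoding\/} $S$ is a bijection from a set of strings, the {\em codes},
onto the set of transducers. It is {\em computable\/} if the set of codes is
decidable and the transition table can be computed from the code. It is
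{\em polynomial-time\/} if both tasks can be done in polynomial time. We call
$S$ {\em non-compressing\/} if the code of every transducer is at least as long
as each of its transition outputs. Any encoding that lists the outputs symbol
by symbol has this property.

For a nonempty string $v=a_1\cdots a_r$ let
$v^\dagger=a_10a_20\cdots a_{r-1}0a_r1$, a self-delimiting string of length
$2r$. For any $v$ let $v^\diamond$ be the bitwise complement of
$(1v)^\dagger$. Write $\bin(j)$ for the binary expansion of $j$. The
{\em standard encoding\/} $S_0$ lists the transitions in order of state and
input letter. A transition with target $j$ and output $v$ is written
$\bin(j)^\dagger v^\diamond$, or just $v^\diamond$ if it is a self-loop. This
encoding is polynomial-time, and it is non-compressing since
$|v^\diamond|=2|v|+2$.

\section{Finite-state complexity}

Fix an encoding $S$. A {\em description\/} of $x$ is a pair $(T,p)$ with
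$T(p)=x$. Its {\em size\/} is $|\sigma|+|p|$, where $\sigma$ is the code of
$T$. The least size of a description of $x$ is the {\em finite-state
complexity\/} $C_S(x)$, and descriptions of that size are {\em minimal}.

The language $L^S_{\le n}$ consists of the strings that have a minimal
description whose transducer has at most $n$ states. The chain
$L^S_{\le1}\subseteq L^S_{\le2}\subseteq\cdots$ is the state-size hierarchy. We
omit $S$ from the notation when $S=S_0$.

\section{State-size hierarchy}\label{main}

The case $S=S_0$ of the following statement is the main theorem of~\cite{CSR}.

\begin{theorem}\label{infinite}
Let $S$ be a non-compressing encoding, for example the standard one. For every
$n\ge1$ there is a string $x_n\notin L^S_{\le n}$.
\end{theorem}

\begin{proof}
Put $k=2n+1$. Let $T$ be the $k$-state transducer that in state $i$ prints
$(0^i1)^{2(k+1)}$ on either input letter, stays in state $i$ on $0$, and moves
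cyclically to the next state on $1$. Let $m$ be the length of the code of $T$,
and put $N=(k+1)m$. On the input $(0^{m-1}1)^k$ the transducer takes $m$ steps
from each state and prints
\[
x_n=(01)^{2N}\,(0^21)^{2N}\cdots(0^k1)^{2N}.
\]
This description has size $m+km=N$. Call $(0^i1)^{2N}$ the $i$th {\em block}.

Now take any minimal description of $x_n$. Its size is at most $N$, so its
computation cuts $x_n$ into at most $N$ pieces, each a transition output of
length at most $N$. Fix $i\in\{1,\ldots,k\}$. As there are fewer than $N$ cuts,
one of the first $N$ runs $0^i$ of block $i$ lies within a single piece. That
piece ends inside block $i$, because more than $N$ symbols of the block follow
the run. Hence it contains $0^i$ but not $0^{i+1}$. The pieces obtained for
$i=1,\ldots,k$ are therefore $k$ different strings. So the transducer has at
least $2n+1$ transitions, and thus more than $n$ states.
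\end{proof}

The effective version of the theorem, \cite[Corollary~4.1]{CSR}, follows in the
same generality.

\begin{corollary}
If $S$ is computable and non-compressing, then from $n\ge1$ one can compute
$k_n\ge1$ such that $L^S_{\le n}\subset L^S_{\le n+k_n}$.
\end{corollary}

\begin{proof}
Find the code of $T$ by enumeration; this gives $N$ and $x_n$. Find a minimal
description of $x_n$ among the finitely many descriptions of size at most $N$,
and let $n+k_n$ be its number of states.
\end{proof}

The simplification does not increase the order of magnitude of the witnesses.
For the standard encoding $m=O(n^3)$, and so $|x_n|=k(k+3)N=O(n^6)$, as
in~\cite{CSR}.

\section{Levels of the standard hierarchy}\label{levels}

To determine the number of states exactly we must use the actual code lengths.
The strings below have the same form as $x_n$, with block lengths chosen so
that the best description can be recognized.

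\begin{theorem}\label{strict}
For the standard encoding and every $n\ge1$, there is a string all of whose
minimal descriptions use exactly $n$ states. Consequently
$L_{\le n}\subset L_{\le n+1}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Put $k=n+1$ and let $M$ be a sufficiently large multiple of $(k+1)!$. Implied
constants depend only on $n$. Let $y_i$ be the power of $0^i1$ of length $M$,
and let
\[
x=y_1^{2M}\cdots y_k^{2M},\qquad
g(s)=4s+\sum_{j=2}^{s}\bigl(2|\bin(j)|+1\bigr).
\]
Each block $y_i^{2M}$ has length $2M^2$, and $g$ is strictly increasing.

As in~\cite[Figure~2]{CSR}, form a chain of $n$ states with
$\Delta(i,0)=(i,y_i)$ for $i\le n$, $\Delta(i,1)=(i+1,\varepsilon)$ for $i<n$,
and $\Delta(n,1)=(n,y_k)$. It prints $x$ on input
$(0^{2M}1)^{n-1}0^{2M}1^{2M}$, which gives $C(x)\le4kM+g(n)$.

Consider a minimal description of $x$, with $s$ states. For a transition $t$
let $\ell_t$ be the length of its output and $c_t$ the number of times it is
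used, and put
\[
w_t=2\ell_t+c_t,\qquad \alpha_t=\frac{\ell_tc_t}{2M^2}.
\]
The size of the description is $G+\sum_tw_t$. Here $G$ is $4s$ plus a term
$2|\bin(j)|$ for each non-loop transition, $j$ being its target. We have
$\sum_t\alpha_t=k$, and $w_t\ge4M\sqrt{\alpha_t}$ by the inequality of
arithmetic and geometric means. Thus $\sum_tw_t\sqrt{\alpha_t}\ge4kM$, and the
bound on $C(x)$ yields
\begin{equation}\label{excess}
G+\sum_tw_t\bigl(1-\sqrt{\alpha_t}\bigr)\le g(n).
\end{equation}
Call $t$ {\em heavy\/} if $\alpha_t>1/4$, and {\em light\/} otherwise. There
are fewer than $4k$ heavy transitions. For each of them $\ell_t$ and $c_t$ are
$O(M)$ and have product greater than $M^2/2$, so both are $\Theta(M)$.

\smallskip
{\em Each heavy transition belongs to one block.} Its output is long, so it
contains a substring $10^i1$ for some $i\in\{1,\ldots,k\}$. If it did so for
two values of $i$, it would contain some $10^j10^{j+1}1$. This is impossible,
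since that string occurs only once in $x$ and $c_t\ge2$. The output therefore
has the form $0^a1(0^i1)^b0^d$ with $a,d\le k$ and $b\ge1$. Call $i$ the
{\em type\/} of $t$. At each use of $t$ the part $(0^i1)^b$ lies in block $i$,
and the whole output extends at most $k+1$ symbols beyond either end of that
block. Hence
\begin{equation}\label{type}
\sum_{t\text{ heavy of type }i}\alpha_t\le1+O(M^{-2}).
\end{equation}

\smallskip
{\em Light transitions have bounded total cost.} By~(\ref{type}), each heavy
term in~(\ref{excess}) is at least $-O(1/M)$. Each light term is at least
$w_t/2$. So $W=\sum_{t\text{ light}}w_t$ is $O(1)$. It follows that
$\sqrt{\alpha_t}\le W/(4M)$ for light $t$, and that the light $\alpha_t$ sum to
$O(M^{-2})$. Substituting in~(\ref{excess}) gives $G+W\le g(n)+O(1/M)$. Since
$G+W$ and $g(n)$ are integers,
\begin{equation}\label{light}
G+W\le g(n).
\end{equation}

\smallskip
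{\em There are exactly $k$ heavy transitions, and they are self-loops.} The
lower bounds just obtained for the terms of~(\ref{excess}) also show that each
heavy term is at most $O(1)$. As $w_t\ge2M$ for heavy $t$, we get
$\alpha_t\ge1-O(1/M)$. By~(\ref{type}) there is at most one heavy transition of
each type. All $k$ types occur, because the heavy $\alpha_t$ sum to
$k-O(M^{-2})$. Types are nondecreasing along the computation. So between the
first and last use of a heavy $t$, every step uses either $t$ or a light
transition, and there are at most $W=O(1)$ light steps. Since $c_t=\Theta(M)$,
two uses of $t$ are consecutive, and $t$ is a self-loop.

\smallskip
Finally, every state is visited. Otherwise we could shorten the code by
deleting an unvisited state, turning the unused transitions into it into
self-loops, and renumbering the other states in order. Thus each of the states
$2,\ldots,s$ is the target of a non-loop transition that is used. These $s-1$
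transitions are light, so $g(s)\le G+W$, and~(\ref{light}) gives $s\le n$.
Counting them together with the $k$ heavy loops gives $(s-1)+k\le2s$, that is,
$s\ge n$.
\end{proof}

\section{General computable encodings}\label{general}

Theorem~\ref{infinite} does not extend to all computable encodings, because the
code of a one-state transducer can conceal a whole description.

\begin{theorem}\label{collapse}
There is a polynomial-time encoding $S$ for which every minimal description
uses one state. In particular, $L^S_{\le1}=\{0,1\}^*$.
\end{theorem}

\begin{proof}
Write $T_\sigma$ for the transducer with standard code $\sigma$. For each such
$\sigma$ and each string $p$, let $R_{\sigma,p}$ be the one-state transducer
that prints $T_\sigma(p)$ on $0$ and $\sigma^\dagger p$ on $1$. The second
output determines $(\sigma,p)$, so these transducers are distinct. In $S$, give
$R_{\sigma,p}$ the code $1\sigma^\dagger p$, and give each remaining transducer
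$T_\sigma$ the code $0\sigma^\dagger00$.

This is a bijection. The string $T_\sigma(p)$ has length at most $|\sigma||p|$
and can be computed in polynomial time. Whether a given transducer is some
$R_{\sigma,p}$ can be tested by reading the only possible pair $(\sigma,p)$
from its output on $1$. Hence $S$ is polynomial-time.

If $T_\sigma$ has more than one state, the description $(T_\sigma,p)$ has size
$2|\sigma|+|p|+3$ under $S$. It is not minimal, since $(R_{\sigma,p},0)$
describes the same string with size $2|\sigma|+|p|+2$.
\end{proof}

\section{Conclusion}

The state-size hierarchy is infinite for every non-compressing encoding. The
reason is that a description of $x_n$ of size at most $N$ has too few cuts to
split all the runs in the first half of a block, and outputs too short to reach
from there into the next block.

We have proved strictness at every level only for the standard encoding, and we
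have not tried to minimize the strings in Theorem~\ref{strict}. That theorem
shows that $L_{\le n}\setminus L_{\le n-1}$ is nonempty for every $n\ge2$. The
growth of the length of its shortest member, asked about
in~\cite[Open problem~1]{CSR}, is not determined by our arguments.

\end{document}
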